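# How Much Can a Reweighted-RNN with Contractive Weights Remember? An Iterated-Logarithm Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ordinary recurrent neural network (RNN) with contractive weights forgets its past. The reweighted-RNN of Luong, Joukovsky and Deligiannis need not, because its activation takes the previous state as side information, which makes every unit a hysteresis element. This paper determines how much the network can remember when its weights have gain $\rho<1$. We prove that the best margin with which $N$ bits can be written through the input and kept forever is $\Theta(\rho^{\log^*N})$, where $\log^*$ is the iterated logarithm. The upper bound holds at every width. The lower bound uses $O(N)$ units and one scalar input. As a consequence, the Rademacher complexity and the minimax learning rate from $m$ sequences, uniformly over widths and lengths, are $\Theta(\rho^{\log^*m})$. We also show that networks with at least two layers separate exactly the star-free languages with positive margin, and we find the exponent of the optimal margin for each such language.

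## I. Introduction

Sequential signal reconstruction seeks sparse codes $h_t$ from measurements $x_t\in\mathbb R^n$, given a sensing matrix $\mathbf A$ and a dictionary $\mathbf D$. Building on the $\ell_1$-$\ell_1$-RNN [2], Luong, Joukovsky and Deligiannis [1] obtained the reweighted-RNN by unfolding a proximal method for

$$\min_{h_t}\ \tfrac12\|x_t-\mathbf{AD}Zh_t\|_2^2+\lambda_1\|g\circ Zh_t\|_1+\lambda_2\|g\circ(Zh_t-Gh_{t-1})\|_1. \tag{1}$$

Here $Z$ and $g$ perform the reweighting, and $Gh_{t-1}$ is the side information. The basic choice $G=I$ says that consecutive codes differ in few entries.

The generalization bound in [1] grows exponentially with the sequence length unless the product of the layer norms is at most one. The same paper tests the model on the adding and copy tasks, which require long memory. In an ordinary RNN, small weights and long memory conflict, since a contraction forgets exponentially fast [3], [4]. We therefore ask: *how much can a reweighted-RNN with contractive weights remember?*

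The question arises only because of the reweighting. When $Z=G=I$ and there are fewer measurements than units, every recurrent matrix has eigenvalue one, so the $\ell_1$-$\ell_1$-RNN has no contractive regime.

Our starting point is that the activation derived from (1) is a generalized *play operator*. Its stability in the supremum norm and its wiping-out property are classical [5], [6]. Hysteretic memory has been studied in physics [7], and hysteretic and min-max recurrences have recently been proposed for sequence modelling [8], [9]. Star-free languages describe the expressivity of certain neural cascades and state space models [10]–[12]. To our knowledge, the memory capacity of a hysteresis network under a norm constraint has not been determined before.

**Contributions.**

- We prove that the optimal margin for storing $N$ bits is $\Theta(\rho^{\log^*N})$. We extend the law to the case where $G$ permutes the units.
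- We determine the order of the Rademacher complexity and of the minimax risk when both width and sequence length are unrestricted.
- We characterize the languages that the network can separate. The exponent of the best margin is one less than the flip-flop depth of the language.

## II. The Reweighted-RNN as a Network of Hysteresis Units

**The model.** A network with $d$ layers starts from $h_0=0$ and computes

$$h_t^{(0)}=h_{t-1},\qquad h_t^{(l)}=\Phi_{a_l,b_l}\big(W_lh_t^{(l-1)}+U_lx_t;\ Gh_{t-1}\big),\qquad h_t=h_t^{(d)}. \tag{2}$$

The activation acts on each coordinate by

$$\Phi_{a,b}(u;v)=\arg\min_z\big\{a|z|+b|z-v|+\tfrac12(z-u)^2\big\}.$$

With $M=\mathbf{AD}$, the parameterization of [1] is

$$a_l=\tfrac{\lambda_1}{c}g_l,\qquad b_l=\tfrac{\lambda_2}{c}g_l,\qquad U_l=\tfrac1cZ_lM^{\mathrm T},\qquad W_l=Z_l\big(I-\tfrac1cM^{\mathrm T}M\big), \tag{3}$$

except that $W_1$ has a further right factor $G$. We allow $\lambda_1,\lambda_2,g_l\ge0$. For a finite input sequence $w$, we write $h(w)$ for the final state.

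**Proposition II.1.** *Let $\phi_a$ denote soft thresholding at level $a$, and let $\operatorname{med}$ denote the median. Then*

$$\Phi_{a,b}(u;v)=\operatorname{med}\{\phi_a(u-b),\ v,\ \phi_a(u+b)\}. \tag{4}$$

*In particular,*

$$|\Phi_{a,b}(u;v)-\Phi_{a',b'}(u';v')|\le\max\{|v-v'|,\ |u-u'|+|a-a'|+|b-b'|\}. \tag{5}$$

The proofs for this section are given in Appendix A. By (4), the pre-activation selects an interval, and the side information is projected onto it.

**Contractive weights.** We write $\|\cdot\|$ for the $\ell_\infty$ norm of a vector and for the largest $\ell_1$ norm of a row of a matrix. The latter is the norm used in [1]. Inputs lie in $[-1,1]^n$. Fix $n$, $d$ and positive budgets $\alpha_l,\beta_l$, and require $\|W_l\|\le\alpha_l$ and $\|U_l\|\le\beta_l$. Put

$$\Lambda_l=\prod_{k=l+1}^d\alpha_k,\qquad \rho=\max_{0\le l<d}\Lambda_l,\qquad \beta=\sum_{l=1}^d\beta_l\Lambda_l,\qquad R=\frac{\beta}{1-\rho}.$$

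We assume throughout that $\rho<1$. Let $\mathcal N$ be the class of all such networks with $G=I$, **of arbitrary width**.

**Proposition II.2.** *Let $\|G\|\le1$, and let $u(h,x)$ be the pre-activation of layer $d$ for previous state $h$ and input $x$. Then*

$$\|u(h,x)-u(h',x')\|\le\rho\|h-h'\|+\beta\|x-x'\|. \tag{6}$$

*If every input is perturbed by at most $\eta$ and every threshold by at most $\tau/2$, then*

$$\sup_t\|h_t-h_t'\|\le R\eta+\frac{\tau}{1-\rho}\sum_{l=1}^d\Lambda_l. \tag{7}$$

*Moreover, $\|h_t\|\le R$ for all $t$.*

**Realizing a given network.** Proposition II.2 and our upper bounds do not use the weight tying in (3). The next lemma lets our constructions respect it.

**Lemma II.3.** *Let $G$ be a permutation matrix.*

*(a) Every network (2) with $a_l=0$ and arbitrary $W_l$, $U_l$ and $b_l\ge0$ can be put in the form (3) by adding $n$ units that stay at zero. The norms are unchanged.*

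*(b) Every play network*

$$h_t=\operatorname{med}\{u_t-b,\ Gh_{t-1},\ u_t+b\},\qquad u_t=Wh_{t-1}+Ux_t, \tag{8}$$

*with $\|W\|\le\rho$ and $\|U\|\le\beta_d$ is computed by a $d$-layer network (2) with $a_l=0$ that meets the budgets.*

Our constructions use $\lambda_1=0$ and some zero entries of $g_l$. By (7), making these parameters slightly positive changes the states arbitrarily little, uniformly in time. The suprema studied below are thus the same for strictly positive parameters.

The relevant gain is $\rho$, and the full product $\Lambda_0$ cannot replace it. If $\Lambda_0<1<\Lambda_j$, the construction in (b) with sufficiently large thresholds computes $h_t=\Lambda_jh_{t-1}+\beta_dx_t$ for any prescribed number of steps. The bound in [1, Theorem III.2] misses this exponential growth because its proof treats the activation as a fixed function of $u$. We do not use that bound.

## III. Memory and Generalization Analysis

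### A. Records and finite-state approximation

**Notations.** Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(k+1)=2^{\operatorname{tow}(k)}$. Define $\log^*x=\min\{k\ge 0:\operatorname{tow}(k)\ge x\}$. Unless stated otherwise, constants depend only on $n$, $d$ and the budgets.

**Records.** For a word $v$, let $\operatorname{rec}(v)$ be the word obtained by keeping only the last occurrence of each symbol. This is the latest appearance record of automata theory [13]. For each $k\ge0$, partition the input set into finitely many cells of diameter at most $\eta_k$, and let $[x]_k$ be the cell of $x$. Let $q_0$ be a constant map, and define

$$q_{k+1}(x_1\cdots x_T)=\operatorname{rec}(s_1\cdots s_T),\qquad s_t=\big(q_k(x_1\cdots x_{t-1}),\ [x_t]_k\big). \tag{9}$$

Each $q_k$ takes finitely many values and does not depend on the network. Let $\delta_k$ be the supremum of $\|h(w)-h(w')\|$ over all networks in $\mathcal N$ and all pairs with $q_k(w)=q_k(w')$.

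**Theorem III.1 (Finite-state approximation).** *We have $\delta_0\le2R$ and*

$$\delta_{k+1}\le\rho\,\delta_k+\beta\eta_k. \tag{10}$$

*For inputs in $[-1,1]^n$, the partitions can be chosen so that $\delta_k\le3R\rho^k$ and $q_k$ takes at most $\operatorname{tow}(k+k_0)$ values, where $k_0=\log^*(8E^2)$ and $E=\lceil4/\rho\rceil^n$.*

*Proof.* See Appendix B. ∎

### B. Memory capacity of the reweighted-RNN

A network *stores $N$ bits with margin $\mu$* if there are input sequences $w_z$, for $z\in\{0,1\}^N$, such that

$$\|h(w_z0^s)-h(w_{z'}0^{s'})\|\ge\mu\qquad\text{for all }z\ne z'\text{ and all }s,s'\ge0.$$

Here $0^s$ denotes $s$ zero inputs. By (7), the message then survives any input noise of amplitude less than $\mu/(2R)$, even if the noise acts during writing and forever afterwards. Let $\mu_N$ be the supremum of these margins over $\mathcal N$.

**Theorem III.2 (Iterated-logarithm law).** *There are constants $C_1,C_2>0$ such that, for all $N\ge1$,*

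$$C_1\,\rho^{\log^*N}\ \le\ \mu_N\ \le\ C_2\,\rho^{\log^*N}. \tag{11}$$

*The lower bound is attained by a network with at most $3N+n$ units that reads one input coordinate, using sequences $w_z$ of length at most $6N(N+1)$. Each bit $z_i$ is kept in its own unit as the value $Vz_i$, where $V\ge C_1\rho^{\log^*N}$.*

*Proof.* For the upper bound, let $k=\log^*N-k_0$. If $k\ge0$, then $q_k$ takes at most $\operatorname{tow}(\log^*N)<2^N$ values. Two of the sequences $w_z$ share a value, so $\mu_N\le3R\rho^k$. If $k<0$, this inequality follows from $\mu_N\le2R$. The lower bound is proved in Appendix C. ∎

Equivalently, the number of bits that can be stored with a small margin $\mu$ is a tower of twos of height $\log_{1/\rho}(1/\mu)+O(1)$. Each passage through the weights costs a factor $\rho$ and allows one more exponentiation.

A permutation matrix $G$ models motion between frames. Let $\mu_{N,p}$ be the best margin when $G$ may be any permutation matrix of order at most $p$.

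**Corollary III.2.1.** *With constants independent of $N$ and $p$,*

$$\mu_{N,p}=\Theta\big(\rho^{\max\{\log^*N-\log^*p,\ 0\}}\big).$$

*Proof.* See Appendix D. ∎

### C. Generalization for sequences of any length

Let $\mathcal F$ consist of the functions $w\mapsto v^{\mathrm T}h(w)$, where the network is in $\mathcal N$ and $\|v\|_1\le1$. With independent uniform signs $\epsilon_i$, define

$$\mathfrak R_m=\sup_{w_1,\dots,w_m}\ \frac1m\,\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^m\epsilon_if(w_i),$$

where the sequences $w_i$ may have any length.

**Corollary III.2.2.** *We have $\mathfrak R_m=\Theta(\rho^{\log^*m})$. For the absolute loss and labels in $[-R,R]$, the minimax expected excess risk over $\mathcal F$ from $m$ i.i.d. samples has the same order.*

*Proof.* Suppose $q_k$ takes $Q_k$ values. Every $f\in\mathcal F$ is uniformly within $\delta_k/2$ of a function of $q_k$ bounded by $R$. If $m_q$ sample points have the value $q$, these bounded functions have Rademacher complexity at most $\frac Rm\sum_q\sqrt{m_q}\le R\sqrt{Q_k/m}$.

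For large $m$, take $k=\log^*m-k_0-2$. Then $Q_k\le\log_2m$, and

$$\mathfrak R_m\le\tfrac32R\rho^k+R\sqrt{(\log_2m)/m}=O(\rho^{\log^*m}).$$

The minimax excess risk is at most $2\mathfrak R_m$, by symmetrization and contraction [16, Theorem 26.3 and Lemma 26.9].

For the lower bound, apply Theorem III.2 with $N=2^{2m}$, and index the storage units by $y\in\{0,1\}^{2m}$. For $1\le i\le2m$, let $w_i$ write the bit $y_i$ into unit $y$, for every $y$. Reading out unit $y$ gives $f_y\in\mathcal F$ with $f_y(w_i)=Vy_i$. Since $\log^*N\le\log^*m+2$, we have $V\ge C_1\rho^{\log^*m+2}$.

Draw $y$ uniformly, draw inputs uniformly from $w_1,\dots,w_{2m}$, and label them by $f_y$. A test input is absent from the sample with probability at least $1/2$. In that case its label is uniform on $\{0,V\}$ given the sample. Every learner therefore has expected excess risk at least $V/4$ for some $y$. This also gives $\mathfrak R_m\ge V/8$. ∎

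The hard sequences have length exponential in $m$. Faster rates at a fixed length are not excluded.

### D. Comparison with existing results

**Fading memory.** If $\lambda_2=0$ or $\|G\|<1$, then (4)–(6) make each time step a strict contraction. This is the regime of [4], and no bit can be stored forever.

**Uncoupled hysteresis.** With $d=1$ and $W_1=0$, the units are independent play operators driven by the input, as in classical hysteresis models [5], [6]. Applying (10) once with $\rho=0$, and counting records as in Appendix B, bounds the margin by $O((\log N/N)^{1/n})$. Any fixed coupling budget, however small, replaces this polynomial decay by (11).

**Generalization bounds.** The bounds for unfolded RNNs in [1], [17] grow with the sequence length. The length-independent bounds in [18], [19] rely on contractive or exponentially stable recurrences. Corollary III.2.2 covers networks that never forget, is free of both length and width, and is matched by a lower bound for every learner.

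## IV. Applications to Sequence Tasks

### A. The adding task

The input is $(\xi_t,\chi_t)\in[0,1]\times\{0,1\}$. Exactly two steps are marked by $\chi_t=1$, and the target is the sum of the two marked values. Take two units of the form (8) with $G=I$ and $W=0$:

$$u_{t,1}=\xi_t+\chi_t,\quad b_1=1;\qquad\qquad u_{t,2}=3\chi_t-\xi_t,\quad b_2=2.$$

At an unmarked step, both intervals contain $[0,1]$, so nothing changes. At a marked step, their lower ends are $\xi_t$ and $1-\xi_t$, and their upper ends exceed one. Thus $h_{T,1}$ is the larger marked value and $1-h_{T,2}$ is the smaller. The readout $1+h_{T,1}-h_{T,2}$ solves the task exactly for every length $T$, with zero recurrent weights.

### B. Language recognition

Encode an alphabet $\Sigma$ of size $n$ by the standard basis vectors. For a language $L\ne\emptyset,\Sigma^*$, define

$$\mu(L)=\sup_{\mathcal N}\ \inf\{\|h(w)-h(w')\|:\ w\in L,\ w'\notin L\}.$$

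A *flip-flop cascade of depth $k$* has $k$ levels of finitely many bits, all initially zero. At each step, every bit is set, reset or kept. The choice depends on the current letter and on the previous values of the bits in earlier levels. The cascade recognizes $L$ if its final bits determine membership in $L$.

Let $\operatorname{dep}(L)$ be the least depth of such a cascade. By the theorems of Schützenberger and Krohn–Rhodes [20]–[22], $\operatorname{dep}(L)$ is finite if and only if $L$ is star-free, that is, obtainable from finite languages by Boolean operations and concatenation.

**Theorem IV.1.** *Let $d\ge2$. Then $\mu(L)>0$ if and only if $L$ is star-free. In that case*

$$C_L\,\rho^{\operatorname{dep}(L)-1}\le\mu(L)\le2R\,\rho^{\operatorname{dep}(L)-1},$$

*where $C_L>0$ depends only on $L$ and the budgets other than $\alpha_d$. In particular, with those budgets fixed,*

$$\lim_{\alpha_d\to0}\frac{\log\mu(L)}{\log\rho}=\operatorname{dep}(L)-1.$$

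*Proof.* See Appendix E. ∎

For example, no network in $\mathcal N$ separates parity with positive margin. Simulating flip-flops by neurons is the method of [10], [11], whose converse results use acyclic or diagonal recurrences. Theorem IV.1 allows arbitrary feedback and signs, and it identifies the cost in margin of each level of the cascade.

## V. Conclusions

With contractive weights, the reweighted-RNN is stable under persistent input noise and still has permanent memory. The optimal margin for $N$ bits is $\Theta(\rho^{\log^*N})$, and the same law governs learning from sequences of unrestricted length.

The results concern exact identity or permutation side information, and they do not cover noise injected directly into the state. The constants in the construction are poor, and we do not claim that training finds it.

## Appendix A: Proofs for Section II

*Proof of Proposition II.1.* On $[v,\infty)$, the objective agrees up to a constant with $a|z|+\frac12(z-u+b)^2$, which is minimized at $\phi_a(u-b)$. On $(-\infty,v]$, it agrees up to a constant with $a|z|+\frac12(z-u-b)^2$, which is minimized at $\phi_a(u+b)\ge\phi_a(u-b)$.

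If the first point exceeds $v$, or the second is below $v$, that point is a local minimizer and hence the global one. Otherwise the objective decreases up to $v$ and increases afterwards. This proves (4). Inequality (5) follows because the median is 1-Lipschitz for the maximum norm. ∎

*Proof of Proposition II.2.* Let $\delta$ be the distance between the previous states, and let $e_l$ be the distance between the pre-activations in layer $l$. By (5),

$$e_1\le\alpha_1\delta+\beta_1\eta,\qquad e_l\le\alpha_l\max\{\delta,\ e_{l-1}+\tau\}+\beta_l\eta.$$

Induction on $l$ gives $e_d+\tau\le\rho\delta+\gamma$, where $\gamma=\beta\eta+\tau\sum_{l=1}^d\Lambda_l$. The case $\tau=0$ is (6).

By (5) again, the new states are at distance at most $\max\{\|G\|\delta,\ \rho\delta+\gamma\}$. So the bound $\delta\le\gamma/(1-\rho)$ is preserved at each step, which proves (7). Zero input gives the zero state, so comparison with it yields $\|h_t\|\le R$. ∎

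*Proof of Lemma II.3.* (a) Put the added units first, give them zero thresholds, and let $G$ fix them. Take $c=\lambda_2=1$, $\lambda_1=0$, $g_l=b_l$, and

$$M=\begin{pmatrix}I_n&0\end{pmatrix},\qquad Z_l=\begin{pmatrix}0&0\\U_l&W_l\end{pmatrix},$$

with $W_1G^{-1}$ in place of $W_1$. Then (3) returns the given matrices, padded with zeros.

(b) Choose $j<d$ with $\Lambda_j=\rho$. For $1\le l\le j$, take $W_l=0$, $U_l=0$ and all entries of $b_l$ equal to $R$. These layers output $Gh_{t-1}$, because $\|h_{t-1}\|\le R$. For $j<l<d$, take $W_l=\alpha_lI$, $U_l=0$ and $b_l=0$. Together these layers multiply by $\rho/\alpha_d$. Finally take $U_d=U$, $b_d=b$ and $W_d=(\alpha_d/\rho)WG^{-1}$, omitting $G^{-1}$ if $j=0$. ∎

## Appendix B: Proof of Theorem III.1

**Wiping out.** Let $P_J$ be the projection of $\mathbb R$ onto a compact interval $J$, possibly a point. The composition $P_J\circ P_{J'}$ equals $P_{J\cap J'}$ if the intervals meet, and is constant otherwise. Hence every composition of such projections is again one, and

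$$P_J\circ P_{J'}\circ P_J=P_J\circ P_{J'}.$$

In a sequence of projections, we may therefore delete any projection that is repeated later. Applying this in each coordinate, we see that a composition of projections onto boxes, indexed by the symbols of a word, depends only on the record of that word.

**The recursion.** The bound on $\delta_0$ follows from $\|h_t\|\le R$. Fix a network and put $\Delta=\rho\delta_k+\beta\eta_k$. For each symbol $s$ occurring in (9), inequality (6) shows that the set

$$\{u(h(w),x):\ (q_k(w),[x]_k)=s\}$$

has diameter at most $\Delta$. Taking the midpoint of its range in each coordinate gives a vector $\bar u_s$ within $\Delta/2$ of all its points.

Along an input sequence, define $\bar h_0=0$ and $\bar h_t=\Phi_{a_d,b_d}(\bar u_{s_t};\bar h_{t-1})$. By (5),

$$\|h_t-\bar h_t\|\le\max\{\|h_{t-1}-\bar h_{t-1}\|,\ \Delta/2\},$$

so $\|h_T-\bar h_T\|\le\Delta/2$. By (4), $\bar h_t$ is the projection of $\bar h_{t-1}$ onto a box determined by $s_t$. Thus $\bar h_T$ depends only on $q_{k+1}(x_1\cdots x_T)$. The triangle inequality gives $\delta_{k+1}\le\Delta$, which is (10).

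**Counting.** Take $\eta_k=(\rho/2)^{k+1}$. Dividing (10) by $\rho^{k+1}$ and summing gives $\delta_k\le(2R+\beta)\rho^k\le3R\rho^k$.

The cube has a partition into at most $E^{k+1}$ cells of diameter at most $\eta_k$. If $q_k$ takes $Q_k$ values, there are at most $K_k=Q_kE^{k+1}$ symbols in (9). A record has no repeated symbol, so

$$Q_{k+1}\le(K_k+1)^{K_k}\le2^{K_k^2}.$$

Since $E^{k+2}\le K_k^2\le 2^{K_k^2}$, we get $K_{k+1}\le2^{2K_k^2}$. The numbers $Y_k=8K_k^2$ therefore satisfy $Y_{k+1}\le2^{Y_k}$ and $Y_0=8E^2$. Hence $Q_k\le Y_k\le\operatorname{tow}(k+k_0)$. ∎

## Appendix C: The Lower Bound in Theorem III.2

We construct a play network (8) with $G=I$, scalar input, $\|W\|\le\rho$ and $\|U\|\le1$. Multiplying $U$ and $b$ by $\beta_d$ multiplies all states by $\beta_d$. Lemma II.3 then gives a member of $\mathcal N$.

The network consists of levels of units, which we call registers. A pattern on one level serves as the address of a register on the next. The nesting is reminiscent of Stockmeyer's counters [15], and the addresses form a Kautz–Singleton code [14]. To obtain the exact base $\rho$, all other losses must have a convergent product. We measure them by

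$$\nu_j=(j+1)^{-2},\qquad\text{for which}\qquad\prod_{j\ge1}(1-\nu_j)=\tfrac12.$$

**Step 1: Addresses.** Put $r_0=4$, $r_{j+1}=r_j^{r_j/2}$ and $N_j=r_j^4$. Each $r_j$ is a power of two, $r_{j+1}\ge2^{r_j}$, and $r_j\ge(j+2)^2$. Level $j$ has $N_j$ registers, starting from $N_0=256$.

Identify level $j$ with $\mathbb F\times\mathbb F$, where $\mathbb F$ is the field with $r_j^2$ elements. There are $(r_j^2)^{r_j}=N_{j+1}$ polynomials over $\mathbb F$ of degree less than $r_j$. Assign their graphs $\Gamma_i$ to the registers $i$ of level $j+1$. Each graph has $r_j^2$ points, and two distinct graphs share fewer than $r_j$. Thus

$$|\Gamma_i\cap\Gamma_{i'}|\le\nu_{j+1}|\Gamma_i|\qquad(i\ne i'). \tag{12}$$

**Step 2: Control channels.** One unit has pre-activation $x_t$ and threshold zero, so it copies the input. Every register can then read $\xi_t=(x_t,x_{t-1})$, where $x_0=0$. For $i\ge1$, put

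$$\theta_i=\frac\pi6+\frac{\pi}{6i},\qquad \mathbf e_i=(\cos\theta_i,\sin\theta_i),\qquad \sigma_i=\frac1{48i^4}.$$

A *pulse* of strength $s\in[-1,1]$ on channel $i$ consists of the three inputs $s\sin\theta_i,\ s\cos\theta_i,\ 0$. Our input sequences are concatenations of pulses and zeros. The middle step of a pulse is *active* for its channel. At that step, $\langle\mathbf e_i,\xi_t\rangle=s$.

At every step that is not active for channel $i$,

$$|\langle\mathbf e_i,\xi_t\rangle|\le1-\sigma_i. \tag{13}$$

Indeed, outside pulses $\xi_t=0$. At the first and last steps of any pulse, the left side is at most $3/4$. At an active step for $i'\ne i$, it is at most $\cos(\theta_i-\theta_{i'})$. Here $1/(4i^2)\le|\theta_i-\theta_{i'}|\le1$, and $\cos y\le1-y^2/3$ for $|y|\le1$.

**Step 3: The registers.** Let $\kappa_j=\rho\nu_j$, and define

$$V_0=F_0=\tfrac12\inf_{j\ge0}\rho^{-j}\kappa_j\sigma_{256+j}.$$

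This number is positive because $\rho<1$, and it depends only on $\rho$. For $j\ge1$, put

$$F_j=\rho(1-\nu_j)V_{j-1},\qquad V_j=(1-\nu_j)F_j.$$

Then, for all $j\ge0$,

$$\tfrac14V_0\rho^j\le V_j\le F_j\le V_0\rho^j\le\tfrac12\kappa_j\sigma_{256+j}. \tag{14}$$

Register $i$ of level $0$ uses channel $i$. All registers of level $j\ge1$ use channel $256+j$. A register $i$ of level $j$, whose channel has vector $\mathbf e$, is given the threshold $b_j=\kappa_j-F_j$ and the pre-activation

$$u_{t,i}=\kappa_j\langle\mathbf e,\xi_t\rangle+f_{t,i},\qquad f_{t,i}=\frac{\rho(1-\nu_j)}{|\Gamma_i|}\sum_{i'\in\Gamma_i}h_{t-1,i'}.$$

On level $0$ we take $f_{t,i}=0$. We call the first term the *control*. At an active step it can take any value in $[-\kappa_j,\kappa_j]$.

The recurrent row has norm at most $\kappa_j+\rho(1-\nu_j)=\rho$, and the input weight is at most one. By (14), $b_j\ge F_j$.

**Step 4: Operations.** We maintain the invariant that each register of level $j$ has a value in $\{0,V_j\}$. It holds initially, and it implies $0\le f_{t,i}\le F_j$. The following operations preserve it.

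*Hold.* At a step that is not active for its channel, a register is unchanged. Indeed, (13) and (14) give

$$|u_{t,i}-h_{t-1,i}|\le\kappa_j(1-\sigma_{256+j})+F_j\le b_j.$$

*Erase.* If $f_{t,i}=0$, the control $-b_j$ selects the interval $[-2b_j,0]$ and sends the register to zero. This clears any chosen register of level $0$. For $j\ge1$, it clears all of level $j$ when level $j-1$ is zero.

*Write on level $0$.* The control $\kappa_0$ selects an interval with lower end $V_0$. It sends the chosen register to $V_0$.

*Write on level $j\ge1$.* Suppose the nonzero registers of level $j-1$ are exactly those in $\Gamma_i$. Apply the control $b_j-\nu_jF_j$. Register $i'$ then receives the interval

$$[\,f_{t,i'}-\nu_jF_j,\ \ f_{t,i'}-\nu_jF_j+2b_j\,].$$

For $i'=i$, we have $f_{t,i}=F_j$, so the lower end is $V_j$ and the register becomes $V_j$. For $i'\ne i$, (12) gives $f_{t,i'}\le\nu_jF_j$. The lower end is then at most zero and the upper end is at least $F_j$, so that register is unchanged.

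**Step 5: Loading a pattern.** We claim that any pattern can be loaded on level $j$ without changing higher levels. On level $0$, use one pulse per register. On level $j\ge1$, first load zero on level $j-1$ and erase level $j$. Then, for each register $i$ that should be nonzero, load $\Gamma_i$ on level $j-1$ and write. No channel of a higher level is ever active, so the claim follows by induction. Under zero input, all registers hold forever.

Given $N$, let $k$ be least with $N_k\ge N$. Since $N_j\ge r_j\ge\operatorname{tow}(j)$, we have $k\le\log^*N$. Keep the levels below $k$ and $N$ registers of level $k$. After scaling by $\beta_d$, these registers store $N$ bits with

$$V=\beta_dV_k\ge\tfrac14\beta_dV_0\,\rho^{\log^*N}.$$

**Step 6: Width and length.** If $k=0$, we use $N$ registers and $N$ pulses. If $k\ge1$, the lower levels contain at most $2N_{k-1}\le2N-2$ registers. In both cases, the copying unit and the $n$ units of Lemma II.3 bring the total to at most $3N+n$.

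Let $T_j$ be the largest number of pulses used to load a pattern with at most $r_j^2$ nonzero entries on level $j$. Then

$$T_0=256,\qquad T_j\le(r_j^2+1)(T_{j-1}+1).$$

We have $T_1\le257^2\le2N_1$, and $r_j^2\ge2N_{j-1}+1$ for $j\ge2$. Induction gives $T_j\le2N_j$. For $k\ge1$, loading level $k$ therefore takes at most $(N+1)(2N_{k-1}+1)\le2N(N+1)$ pulses, each of length three. ∎

## Appendix D: Proof of Corollary III.2.1

**Upper bound.** Let $G$ have order $p'\le p$. Append $t\bmod p'$ to the symbol $s_t$ in (9), and repeat Appendix B with $\bar h_t=\Phi_{a_d,b_d}(\bar u_{s_t};G\bar h_{t-1})$.

The vector $G^{-t}\bar h_t$ is the projection of $G^{-(t-1)}\bar h_{t-1}$ onto a box determined by $s_t$. So the record determines $G^{-T}\bar h_T$. Its last symbol determines $T\bmod p'$, and hence the record determines $\bar h_T$.

Theorem III.1 therefore holds with $pE$ in place of $E$, which gives $k_0\le\log^*p+O(1)$. The pigeonhole argument yields $\mu_{N,p}\le\min\{2R,\ 3R\rho^{\log^*N-k_0}\}$.

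**Lower bound.** For $p<256$, use Theorem III.2. Otherwise, let $j_0$ be largest with $N_{j_0}\le p$. Repeat Appendix C with $r_{j_0+j}$ in place of $r_j$, keeping $\nu_j$, $V_j$ and the channels of the levels $j\ge1$.

Let $G$ shift the $N_{j_0}$ units of level $0$ cyclically and fix all other units. One unit of this ring is built as before and uses channel $1$. The others have pre-activation zero and threshold $V_0$, so they copy their predecessors.

Each bit of the ring passes through the controlled unit once per revolution. By inserting zero inputs, we can time a pulse to write or erase any chosen bit. We can also time each pulse for level $1$ so that it reads the ring after a whole number of revolutions. The operations of Step 4 and the loading procedure of Step 5 remain valid, and the levels $j\ge1$ do not rotate.

Use the least $k\ge1$ with $N_{j_0+k}\ge N$. Since $r_{j_0+2}\ge N_{j_0+1}>p$ and $r_{j+1}\ge2^{r_j}$, we have

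$$k\le\max\{\log^*N-\log^*p,\ 0\}+3.$$

The margin is at least $\frac14\beta_dV_0\rho^k$. ∎

## Appendix E: Proof of Theorem IV.1

**Upper bound.** Let each letter be its own cell. Then $\eta_k=0$, and (10) gives $\delta_k\le2R\rho^k$.

The map $q_k$ is computed by a flip-flop cascade of depth $k$. Indeed, given a cascade for $q_k$, add a level containing:

- for each symbol $s$ in (9), a bit that is set by $s$ and never reset;
- for each ordered pair $s\ne s'$, a bit that is set by $s$ and reset by $s'$.

These bits determine which symbols have occurred and the order of their last occurrences. They therefore determine $q_{k+1}$.

If $k<\operatorname{dep}(L)$, membership in $L$ is thus not a function of $q_k$, and $\mu(L)\le2R\rho^k$. This proves the upper bound. It also gives $\mu(L)=0$ when $L$ is not star-free.

**Lower bound.** Fix a cascade for $L$ of depth $k=\operatorname{dep}(L)$ with $B$ bits in total. We build a network with $a_l=0$ and then apply Lemma II.3(a). Put

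$$\zeta=\min\Big\{1,\ \frac{\alpha_1\cdots\alpha_{d-1}}{B},\ \frac{\beta_{d-1}}{n(B+1)}\Big\},\qquad V_1=\min\Big\{1,\frac{\beta_d}{2n}\Big\},\qquad V_j=\frac{\zeta\alpha_d}{n2^{B+1}}V_{j-1}.$$

The sequence $V_j$ decreases, since $\alpha_d\le\rho<1$. Each bit of level $j$ has a unit whose state will be $V_j$ times that bit. For $l<d-1$, take $W_l=\alpha_lI$, $U_l=0$ and $b_l=0$.

*Layer $d-1$.* For each $j\ge2$, a *configuration* consists of a letter and values for the $B_j$ bits in the levels below $j$. Add one gate unit for each configuration. Its rows in layer $d$ are zero, so its state and its side information are always zero.

In layer $d-1$, give the gate the threshold $\zeta V_{j-1}B_j$. Let its pre-activation be $\zeta V_{j-1}$ times the number of entries of the configuration that match the current letter and the previous bits. This count is affine in the state and the input, and the one-hot input supplies the constant term. The coefficients on the state have $\ell_1$ norm at most $\zeta B$, and those on the input at most $\zeta n(B+1)$. The budgets are therefore met. By (4), the gate outputs $\zeta V_{j-1}$ when all $B_j+1$ entries match, and zero otherwise. All other rows of this layer are zero.

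*Layer $d$.* Give each bit of level $j$ the threshold $V_j$. The pre-activations $2V_j$, $-V_j$ and $0$ then set, reset and keep it, respectively.

On level $1$, the required pre-activation is a linear function of the letter, with row norm at most $2nV_1\le\beta_d$. On level $j\ge2$, exactly one of at most $n2^B$ gates is nonzero. The required pre-activation is thus a linear function of these gates, with row norm at most

$$n2^B\cdot\frac{2V_j}{\zeta V_{j-1}}=\alpha_d.$$

By induction on time, the network simulates the cascade. A word in $L$ and a word outside $L$ lead to different values of some bit, so

$$\mu(L)\ge V_k=V_1\Big(\frac{\zeta\alpha_d}{n2^{B+1}}\Big)^{k-1}.$$

The ratio $\rho/\alpha_d$ does not depend on $\alpha_d$, which gives the stated lower bound. The limit follows because $R$ stays bounded as $\alpha_d\to0$. ∎
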